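# Communication Limits of Unweighted Dynamical Networks: The Roles of Acyclicity and Inhibition

Claude

*Autonomous unpublished manuscript*

**One sentence summary:** At fixed readout noise, the best unweighted linear network on $n$ nodes has an information rate of order $n^{3/2}/\sqrt{\ln n}$, almost every acyclic graph reaches this order, and inhibition removes the logarithm.

## Abstract

A stable linear network can overcome readout noise by transient amplification, and can do so completely if its weights grow without bound. Here, we determine up to constant factors what is possible when every weight has magnitude at most one. We use the packet model of Baggio, Rutten, Hennequin and Zampieri, with unit packet energy and with freely chosen decay rates and transmission window. At any fixed noise level, no network of $n$ nodes with non-negative weights has an information rate above $O(n^{3/2}/\sqrt{\ln n})$. An explicit unweighted network attains this order, and so does all but an exponentially small fraction of directed acyclic graphs. The complete acyclic graph, by contrast, has rate $O(n)$. With inhibition the optimal order is $n^{3/2}$, and a network with weights $0,\pm1$ obeying Dale's law attains it. We also determine the order of both optima for every edge budget between $n$ and $n^2$, and for noise variances up to a threshold exponential in $n$. Near that threshold, inhibition improves the optimal rate by a factor of order $\sqrt n$.

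## Introduction

How much information can a network of a given size carry? Baggio, Rutten, Hennequin and Zampieri [1] introduced a setting in which this question is precise. Packets are injected periodically into a stable linear network, interfere with one another, and are read out in noise of variance $\sigma^2$. They showed that a normal network, however large, carries at most $1/(2\sigma^2)$ nats per unit time. They also showed that suitable non-normal networks approach their noiseless rate as their forward weights diverge. They left open which features matter for communication in *unweighted* networks, and mentioned heterogeneous degrees as one source of non-normality there.

Related work connects capacity to stability and non-normality [2]. The closest result is in [3], where an information gain is related to the numerical abscissa. For positive networks, that gain is bounded below in terms of the distance from sender to receiver, and can be increased while the weights stay bounded. In neuroscience, explicit and hidden feedforward chains are established mechanisms for memory and amplification [4–6]. Amplification has also been analysed for random triangular matrices [7] and through the symmetric part of the connectivity [8]. Recent studies construct amplifying networks under wiring constraints [9] and examine the weight and activity costs of recalling one stimulus [10]. To our knowledge, none of these works determines how the best information rate grows with network size.

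Here, we prove upper bounds for all stable networks with bounded weights, and construct networks that meet them up to constant factors. The answer depends on whether negative weights are allowed. Without them, stability forces a network to trade the width of its amplifying pathways against their depth. With them, hidden chains avoid this trade-off.

## Results

### Modelling framework

We consider the channel of [1], with every node serving as input and output:
$$\dot x=Ax+\sum_j u_j\,\delta(t-jT),\qquad A=N-\Gamma .$$
Restricting inputs or outputs to subsets of nodes cannot increase the rate [1, Note S3]. The packets $u_j$ are independent centred Gaussian vectors with covariance $\Sigma$, where $\operatorname{tr}\Sigma\le1$. The receiver observes $x(t)$ during one window of length $T$, in white noise of variance $\sigma^2>0$. We write $\mathcal R(A)$ for the information rate in nats per unit time, optimized over $\Sigma$ and $T$ (Materials and Methods).

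The entry $N_{ij}$ is the weight of the edge $j\to i$. Throughout, a *network* satisfies three conditions:

- $N$ is $n\times n$, has zero diagonal, and has $|N_{ij}|\le1$;
- $\Gamma=\operatorname{diag}(\gamma_i)$ contains arbitrary positive decay rates;
- every eigenvalue of $A$ has negative real part.

A network is *excitatory* if all $N_{ij}\ge0$, and *unweighted* if all $N_{ij}\in\{0,1\}$. It has *uniform decay* if $\Gamma=\gamma I$.

We measure noise on the logarithmic scale
$$K=\big\lceil \ln(1+n^{3/2}\sigma^2)\big\rceil .$$
At fixed noise, $K\sim\frac32\ln n$. The symbol $\asymp$ means equality up to absolute constant factors.

### The limit of excitatory networks

Suppose $n\le m\le n^2$ and $K\le n/4$. Over excitatory networks with $n$ nodes and at most $m$ edges, we show that (Theorem 1)
$$\sup\mathcal R\;\asymp\;\frac1{\sigma^2}+\min\Big\{\sqrt{nm},\ \frac{n^{3/2}}{\sqrt K}\Big\}.\tag{1}$$
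The same holds over unweighted networks with uniform decay. Tuning individual weights and decay rates therefore gains at most a constant factor.

The first term is achieved by isolated nodes. The second is achieved by layers of width $b$, joined by the $0/1$ pattern of a Hadamard matrix. This network contains about $b$ parallel chains with weight about $\sqrt b$. It has rate at least of order $n\sqrt b$ provided that it has $K$ or more layers, which restricts $b$ to $n/K$.

The upper bound shows that cycles and skip connections cannot avoid this cost of depth. In [1], a diagonal similarity is used to *create* directionality. We show that the directionality of any stable excitatory network can largely be *removed* by a diagonal similarity of controlled condition number.

### Role of inhibition

Under the same conditions on $m$ and $K$, but with weights of either sign, the limit becomes (Theorem 2)
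$$\sup\mathcal R\;\asymp\;\frac1{\sigma^2}+\sqrt{nm}.\tag{2}$$
This order is attained with weights $0,\pm1$ and under Dale's law, meaning that the outgoing weights of each node share one sign. The construction uses an Eulerian circuit to hide a single chain, with length of order $n$ and weight of order $\sqrt{m/n}$.

Comparing (1) and (2), inhibition gains only a constant factor when $m\le n^2/K$. With no restriction on edges and $\sigma^2\ge n^{-3/2}$, it gains a factor of order $\sqrt K$. This is $\sqrt{\ln n}$ at fixed noise, and $\sqrt n$ when $K$ is of order $n$.

### Generalization to disordered topologies

The regularity of the Hadamard network is not needed. For large $n$ and $1/n\le\sigma^2\le e^{cn}$, where $c>0$ is an absolute constant, all but a fraction $4^{-n}$ of the acyclic graphs on $n$ labelled nodes satisfy (Theorem 3)
$$\mathcal R(N-\gamma I)\asymp n^{3/2}/\sqrt K .\tag{3}$$
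The sender does not need to know the graph. The packets are isotropic, and $\gamma$ and $T$ depend only on $n$ and $\sigma$.

### Which features of an unweighted graph matter

Fix the noise level, and consider unweighted networks with uniform decay whose rates are within a constant factor of the optimum $n^{3/2}/\sqrt{\ln n}$. By (1), they have $\Omega(n^2/\ln n)$ edges. By Proposition 4, deleting only $O(n^{3/2}\sqrt{\ln n})$ of these edges makes them acyclic.

Two familiar indicators fail to predict the rate (Proposition 4). First, the complete acyclic graph maximizes Henrici's departure from normality, yet its rate is $O(n)$. Deleting each of its edges with probability $1/2$ raises the rate to the optimal order with high probability. Second, the Hadamard network can be rewired, keeping every in-degree, out-degree and layer, so that its rate falls to $O(n\ln n)$.

## Discussion

Equations (1) and (2) show how far the mechanism of [1] can be pushed with bounded weights. At fixed noise, the rate is $O(1)$ for normal networks and $O(n)$ for networks of bounded degree. The optimum has order $n^{3/2}/\sqrt{\ln n}$ for excitatory networks and $n^{3/2}$ with inhibition.

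The exponent $3/2$ is familiar from the maximal energy of graphs and matrices [11, 12]. The factor $\sqrt K$ has a different origin, in the combination of positivity, stability and noise. It also separates explicit from hidden feedforward structure. When all nodes send and receive, the rate is invariant under orthogonal changes of basis, but a bound on individual weights is not.

These are results about orders of growth. Our upper and lower constants are far apart, especially in (3), so they give no numerical predictions for connectomes of realistic size. As in [1], noise enters only at the readout and the amplified activity does not saturate. The sharp constants remain open.

## Materials and Methods

**Information rate.** Define
$$\mathcal O=\int_0^Te^{A^\top t}e^{At}\,dt,\qquad \mathcal W=\sum_{j\ge0}e^{AjT}\Sigma e^{A^\top jT}.$$
By [1, Note S2], the information carried by one packet is
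$$\mathcal I_T(\Sigma)=\frac12\ln\frac{\det(\sigma^2I+\mathcal O\mathcal W)}{\det(\sigma^2I+\mathcal O(\mathcal W-\Sigma))}
=\frac12\ln\det\!\big[I+\Sigma(\mathcal W-\Sigma+\sigma^2\mathcal O^{-1})^{-1}\big].\tag{4}$$
We set $\mathcal R(A)=\sup_{T,\Sigma}\mathcal I_T(\Sigma)/T$. An isolated node with decay $\gamma$ has rate $\gamma/(1+2\gamma\sigma^2)$ [1], which tends to $1/(2\sigma^2)$ as $\gamma\to\infty$. This gives the first term of the lower bounds in (1) and (2).

**Notation.** We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. We write $\kappa(D)=\|D\|\|D^{-1}\|$ and $X^{\rm s}=(X+X^\top)/2$, and denote the positive semidefinite part of $X^{\rm s}$ by $X^{\rm s}_+$. If $\operatorname{tr}X=0$, then
$$\operatorname{tr}X^{\rm s}_+=\tfrac12\|X^{\rm s}\|_*\le\tfrac12\sqrt n\,\|X^{\rm s}\|_F.\tag{5}$$
If $X$ is strictly triangular, then $\|X^{\rm s}\|_F^2=\|X\|_F^2/2$. The directed path on $L$ nodes has matrix $S_L$, with $S_Le_i=e_{i+1}$ for $i<L$ and $S_Le_L=0$. Constructions with fewer than $n$ nodes are padded with isolated nodes.

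## Supplementary Materials

### Note S1: Upper bounds on the information rate

The first lemma is a variant of the classical estimates on volume growth in linear flows [13].

**Lemma 1 (Envelope of a transient).** *Let $X^{\rm s}\preceq Q$ with $Q\succeq0$, and let $\tau>0$. There is $M\succeq I$ such that $\ln\det M\le2\tau\operatorname{tr}Q$ and $e^{X^\top t}e^{Xt}\preceq M$ for $0\le t\le\tau$.*

*Proof.* Put $Y(t)=e^{Xt}$ and $M(t)=I+2\int_0^tY^\top QY$. Since $\frac d{dt}Y^\top Y=2Y^\top X^{\rm s}Y\preceq\dot M$, we have $Y^\top Y\preceq M$. Equivalently, $YM^{-1}Y^\top\preceq I$. Hence
$$\tfrac d{dt}\ln\det M=2\operatorname{tr}(QYM^{-1}Y^\top)\le2\operatorname{tr}Q.$$
As $M(t)$ is nondecreasing, $M(\tau)$ has the required properties. ∎

**Lemma 2 (Rate bound after a change of coordinates).** *If $A$ is stable, $Q\succeq0$ and $(D^{-1}AD)^{\rm s}\preceq Q$, then*
$$\mathcal R(A)\le\frac{\kappa(D)^2}{2\sigma^2}+\operatorname{tr}Q.$$

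*Proof.* Lemma 1 with $X=D^{-1}AD$ and $\tau=T$ gives $\mathcal O\preceq T\|D\|^2D^{-\top}MD^{-1}$. Put $P=T\sigma^{-2}\|D\|^2D^{-1}\Sigma D^{-\top}$, so that $\operatorname{tr}P\le T\kappa(D)^2/\sigma^2$. Dropping $\mathcal W-\Sigma\succeq0$ from (4) and using $M^{-1}\preceq I$, we get
$$2\mathcal I_T(\Sigma)\le\ln\det(I+PM)=\ln\det(M^{-1}+P)+\ln\det M\le\operatorname{tr}P+2T\operatorname{tr}Q.$$
Divide by $2T$. ∎

**Lemma 3 (Removing directionality).** *For every $\lambda>0$, an excitatory network with $n$ nodes and at most $m$ edges satisfies*
$$\mathcal R(A)\le\frac{e^\lambda}{2\sigma^2}+\frac n4+\sqrt{\frac n8\min\Big\{m,\frac{n^2}\lambda\Big\}}.\tag{6}$$

*Proof.* The matrix $e^{At}$ is entrywise non-negative, so $v=\int_0^\infty e^{At}\mathbf 1\,dt$ has positive entries. From $Av=-\mathbf 1$ we obtain
$$\sum_jN_{ij}v_j/v_i\le\gamma_i .\tag{7}$$
Label the nodes so that $v_1\le\dots\le v_n$, and define
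$$z_i=\min_{1\le r\le i}\ e^{\lambda r/n}\,\frac{v_i}{v_r}.$$
Let $r(i)$ attain the minimum. Then $e^{\lambda r(i)/n}\le z_i\le e^{\lambda i/n}$, so $D=\operatorname{diag}(\sqrt{z_i})$ has $\kappa(D)^2\le e^\lambda$. Moreover,
$$\frac{z_j}{z_i}\le\frac{v_j}{v_i}\quad\text{if }j\ge r(i),\qquad\qquad \frac{z_j}{z_i}\le e^{-\lambda(r(i)-j)/n}\quad\text{if }j<r(i).$$
The first inequality holds because $r(i)$ is admissible in the minimum defining $z_j$. The second follows from the two bounds on the $z$'s.

The matrix $D^{-1}ND$ has entries $N_{ij}\sqrt{z_j/z_i}$. Write it as $U+F$, where $U$ keeps the entries with $j\ge r(i)$. Since $N_{ij}^2\le N_{ij}$, (7) shows that row $i$ of $U$, written $a_i^\top$, satisfies $\|a_i\|^2\le\gamma_i$. Completing the square gives
$$x^\top(U-\Gamma)x=\sum_i\big(x_i\,a_i^\top x-\gamma_ix_i^2\big)\le x^\top Q_0x,\qquad Q_0=\sum_i\frac{a_ia_i^\top}{4\gamma_i},$$
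with $\operatorname{tr}Q_0\le n/4$.

The matrix $F$ is strictly lower triangular. It has at most $m$ non-zero entries, each at most one, and
$$\|F\|_F^2\le n\sum_{d\ge1}e^{-\lambda d/n}\le n^2/\lambda.$$
Apply Lemma 2 with $Q=Q_0+F^{\rm s}_+$, and use (5). ∎

### Note S2: Information rate of embedded chains

**Lemma 4 (Counting usable directions).** *Let $A$ be a stable $n\times n$ matrix, let $\epsilon>0$, and put $Z=\sum_{j\ge1}e^{AjT}e^{A^\top jT}$. Suppose that*

- *$x^\top\mathcal Ox\ge(n\sigma^2/\epsilon)\|x\|^2$ on a subspace of dimension at least $a$;*
- *$x^\top Zx\le\epsilon\|x\|^2$ on a subspace of codimension at most $a'$.*

*Then $\mathcal I_T(I/n)\ge\frac{a-a'}2\ln\big(1+\frac1{2\epsilon}\big)$.*

*Proof.* By (4), $\mathcal I_T(I/n)=\frac12\ln\det[I+(Z+n\sigma^2\mathcal O^{-1})^{-1}]$. By the min–max principle, $n\sigma^2\mathcal O^{-1}$ has at least $a$ eigenvalues not exceeding $\epsilon$. Intersecting the span of their eigenvectors with the second subspace shows that $Z+n\sigma^2\mathcal O^{-1}$ has at least $a-a'$ eigenvalues not exceeding $2\epsilon$. ∎

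**Lemma 5 (A path tolerates exponential noise).** *If $L\ge1$ and $\sigma^2\le e^L$, then $\mathcal R(S_L-I/128)\ge10^{-4}L$.*

*Proof.* Let $A=S_L-I/128$ and $T=2304L\ln2$. Since $\|e^{S_Lt}\|\le\sum_{j<L}t^j/j!\le256^{L-1}e^{t/256}$, we have
$$\|e^{At}\|\le256^{L-1}e^{-t/256}=2^{-L-8}e^{-(t-T)/256}.$$
It follows that $\|Z\|\le2\cdot4^{-L}$ and $\int_T^\infty\|e^{At}\|^2dt\le1$.

Let $x$ be supported on the first $\lceil L/2\rceil$ nodes. The last coordinate of $e^{At}x$ is $e^{-t/128}p(t)$, where $p(t)=\sum_{j<L}x_{L-j}t^j/j!$. The Laguerre polynomials $\ell_i(s)=\sum_j\binom ij(-s)^j/j!$ are orthonormal for $e^{-s}ds$ on $[0,\infty)$. Writing $p(t)=\sum_{i<L}c_i\ell_i(t/64)$ gives
$$|x_{L-j}|=64^{-j}\Big|\sum_{i<L}\binom ijc_i\Big|\le64^{-j}\binom L{j+1}\|c\|.$$
Only indices $j\ge(L-1)/2$ contribute to $x$, so $\|x\|\le8\cdot4^{-L}\|c\|$. Therefore
$$\int_0^\infty\|e^{At}x\|^2dt\ge64\|c\|^2\ge16^L\|x\|^2.$$
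Subtracting the tail gives $x^\top\mathcal Ox\ge\frac12\,16^L\|x\|^2$.

As $L\sigma^2\le Le^L\le4^L$, Lemma 4 applies with $\epsilon=2\cdot4^{-L}$, $a=L/2$ and $a'=0$. It yields
$$\mathcal I_T(I/L)\ge\tfrac L4\ln(1+4^{L-1})\ge\tfrac{L^2}4\ln2.$$
Dividing by $T$ gives $L/9216$. ∎

**Lemma 6 (Parallel hidden chains).** *Let $N$ be nilpotent, and suppose that $NU=U(I_w\otimes gS_L)$ with $U^\top U=I$ and $g>0$. If $wg\sigma^2\le e^L$, then*
$$\mathcal R\big(N-\tfrac g{128}I\big)\ge10^{-4}wgL.$$

*Proof.* Let $T_0,\Sigma_0,\mathcal O_0,\mathcal W_0$ be the window, covariance and Gramians of the path in Lemma 5. Choose $T=T_0/g$ and $\Sigma=U(I_w\otimes\Sigma_0/w)U^\top$. Then
$$\mathcal W=U(I_w\otimes\mathcal W_0/w)U^\top,\qquad U^\top\mathcal OU=I_w\otimes\mathcal O_0/g.$$
By the identity $\det(I+XY)=\det(I+YX)$, (4) equals $w$ times the information of the path at noise variance $wg\sigma^2$. The estimate of Lemma 5 completes the proof. ∎

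### Note S3: Optimal excitatory networks

**Theorem 1 (Limit without inhibition).** *Let $n\le m\le n^2$ and $K\le n/4$, and put $\Phi=\min\{\sqrt{nm},\,n^{3/2}/\sqrt K\}$. Every excitatory network with $n$ nodes and at most $m$ edges has*
$$\mathcal R\le\sigma^{-2}+4\Phi.$$
*Some such network is unweighted and acyclic, has uniform decay, and has $\mathcal R\ge10^{-6}\Phi$.*

*Proof. Upper bound.* Letting $\lambda\to0$ in (6) gives $\mathcal R\le\sigma^{-2}+\sqrt{nm}$.

Next take $\lambda=K/2$. The last two terms of (6) sum to at most $\frac34n^{3/2}/\sqrt K$. If $K=1$, the first term is at most $\sigma^{-2}$. If $K\ge2$, then $n^{3/2}\sigma^2>e^{K-1}-1\ge e^K/5$, so the first term is at most
$$\tfrac52n^{3/2}e^{-K/2}\le\tfrac52n^{3/2}/\sqrt K.$$

*Construction.* Let $b$ be the largest power of $4$ not exceeding $\min\{m/n,\,n/K\}$, and let $L=\lfloor n/b\rfloor$. Then $L\ge K$, $L\ge n/(2b)$ and $n\sqrt b\ge\Phi/2$.

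Let $H$ be the Sylvester–Hadamard matrix of order $b$. It is symmetric with entries $\pm1$, and satisfies $H^2=bI$ and $He_1=\mathbf 1$. Set
$$B=\tfrac12(\mathbf 1\mathbf 1^\top+H),\qquad N=S_L\otimes B.$$
This is an unweighted acyclic graph with at most $Lb^2\le m$ edges.

If $b=1$, it is a path, and we take $w=g=1$. If $b\ge4$, the space $V=\{e_1,\mathbf 1\}^\perp$ is invariant under $H$, and $B=H/2$ on $V$. For an orthonormal basis $(y_r)$ of $V$, the vectors
$$e_l\otimes(H/\sqrt b)^{l-1}y_r,\qquad 1\le l\le L,$$
are orthonormal. They form $w=b-2$ chains of weight $g=\sqrt b/2$.

In both cases $b^{3/2}/4\le wg\le n^{3/2}$, so $wg\sigma^2\le e^K\le e^L$. Lemma 6 gives
$$\mathcal R\ge10^{-4}n\sqrt b/8\ge10^{-6}\Phi.\qquad∎$$

### Note S4: Optimal networks with inhibition

The next construction uses rank-one blocks formed from Hadamard columns, a device due to Kharaghani [14]. It also uses the excitatory–inhibitory block form of Murphy and Miller [6].

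**Theorem 2 (Limit with inhibition).** *Let $n\le m\le n^2$ and $K\le n/4$. Every network with $n$ nodes and at most $m$ edges has*
$$\mathcal R\le\tfrac12\big(\sigma^{-2}+\sqrt{nm}\big).$$
*Some such network has weights in $\{0,\pm1\}$ and uniform decay, obeys Dale's law, and has $\mathcal R\ge10^{-6}\sqrt{nm}$.*

*Proof.* The upper bound follows from Lemma 2 with $D=I$ and $Q=N^{\rm s}_+$, together with (5).

If $m<4n$, then $\Phi=\sqrt{nm}$ and Theorem 1 supplies the network. Otherwise, let $b$ be the largest power of $2$ with $4b^2\le m/n$. Put $q=\lfloor n/(2b)\rfloor$ and $L=qb$. Then
$$q\ge2b,\qquad n/4\le L\le n/2,\qquad b\ge\tfrac14\sqrt{m/n}.$$

Consider the directed graph on $\mathbb Z_q$ with arcs $a\to a+1,\dots,a+b$. It is strongly connected, has no loops or repeated arcs, and has all in- and out-degrees equal to $b$. It therefore has an Eulerian circuit $a_1,\dots,a_L,a_1$. Each vertex occurs exactly $b$ times among $a_1,\dots,a_L$.

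Split the coordinates of $\mathbb R^L$ into $q$ groups of size $b$. If $t$ is the $j$th visit to $a_t$, let $v_t$ equal the $j$th column of a Hadamard matrix of order $b$ on group $a_t$, and zero elsewhere. The vectors $v_t$ are orthogonal, with $\|v_t\|^2=b$. Define
$$F=\sum_{t=1}^{L-1}v_{t+1}v_t^\top .$$
No arc is used twice, so the summands occupy distinct off-diagonal blocks. Thus $F$ has entries $0,\pm1$, zero diagonal, and fewer than $Lb^2$ non-zero entries. Also $Fv_t=bv_{t+1}$ for $t<L$, and $Fv_L=0$.

Write $F=F_{\rm e}-F_{\rm i}$, where $F_{\rm e}$ and $F_{\rm i}$ are $0/1$ matrices with disjoint supports, and set
$$N=\begin{bmatrix}F_{\rm e}&-F_{\rm i}\\F_{\rm e}&-F_{\rm i}\end{bmatrix}.$$
This matrix obeys Dale's law. It has $2L\le n$ nodes and at most $2Lb^2\le m$ edges. Its range consists of vectors of the form $(x,x)$, and $N(x,x)=(Fx,Fx)$. Hence $N$ is nilpotent, and the vectors $(v_t,v_t)/\sqrt{2b}$ form one orthonormal chain of length $L$ and weight $b$.

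Since $b\sigma^2\le e^K\le e^L$, Lemma 6 gives $\mathcal R\ge10^{-4}bL\ge10^{-6}\sqrt{nm}$. ∎

### Note S5: Information rate of almost all acyclic graphs

We first show that every acyclic network forgets most directions quickly. We then give a determinantal condition under which it amplifies many directions, and check that condition for a random graph.

For strictly lower triangular $N$ with $|N_{ij}|\le1$, and for $\theta>0$, put $D_\theta=\operatorname{diag}(e^{\theta i})$ and $N_\theta=D_\theta^{-1}ND_\theta$. Then
$$\kappa(D_\theta)\le e^{\theta n},\qquad\|N_\theta\|_F^2\le n\sum_{d\ge1}e^{-2\theta d}\le\frac n{2\theta}.\tag{8}$$

**Lemma 7 (Decay of interference).** *Let $N$ be strictly triangular with $|N_{ij}|\le1$, and let $\gamma,T>0$. There is a subspace of codimension at most $16n^2/(\gamma^3T)$ on which*
$$\|e^{(N-\gamma I)t}x\|\le e^{-\gamma t/4}\|x\|\qquad\text{for all }t\ge T.$$

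*Proof.* After reversing the labels if necessary, $N$ is lower triangular. Fix $\tau>0$, and put $\theta=\gamma\tau/(4n)$ and $Q=(N_\theta^{\rm s})^2/\gamma$. The scalar inequality $s-\gamma/4\le s^2/\gamma$ gives $(N_\theta-\frac\gamma4I)^{\rm s}\preceq Q$. By (8), $\operatorname{tr}Q\le n^2/(\gamma^2\tau)$.

Lemma 1, applied to $N_\theta-\frac\gamma4I$ on $[0,2\tau]$, gives $M\succeq I$ with $\ln\det M\le4n^2/\gamma^2$. So at most $8n^2/(\gamma^3\tau)$ eigenvalues of $M$ exceed $e^{\gamma\tau/2}$. If $D_\theta^{-1}x$ is orthogonal to their eigenvectors, then for $\tau\le t\le2\tau$,
$$\|e^{(N-\gamma I)t}x\|\le\kappa(D_\theta)\,e^{-3\gamma t/4}e^{\gamma\tau/4}\|x\|\le e^{-\gamma t/4}\|x\|.$$
Intersect these subspaces over $\tau=T,2T,4T,\dots$ and add their codimensions. ∎

Let $\pi_j(X)$ be the product of the $j$ largest singular values of $X$. It is the norm of the $j$th exterior power of $X$, and so is submultiplicative. Fix $\eta=e^{-16}/8$. The next proof borrows the idea of Gramian truncation from model reduction [15].

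**Lemma 8 (A criterion for a high rate).** *The following holds for all $n$ above an absolute constant. Let $N$ be strictly lower triangular with $|N_{ij}|\le1$. Let $k$ be an integer with $1\le k\le n/\ln n$, and put $\gamma=\eta\sqrt k$. If $\sigma^2\le e^{n/k}$ and*
$$\pi_{n-k}\big(I-N/(2\gamma)\big)\ge e^{8n},\tag{9}$$
*then $\mathcal R(N-\gamma I)\ge\eta^7n\sqrt k/32$. This bound is achieved with $\Sigma=I/n$ and a window depending only on $n$ and $k$.*

*Proof.* Write $h=n/k\ge\ln n$, $A=N-\gamma I$, $D=D_{1/k}$ and $\tilde A=D^{-1}AD$. Let $G=\int_0^\infty e^{A^\top t}e^{At}dt$, and define $\tilde G$ from $\tilde A$ in the same way.

*Step 1: many directions are amplified.* Let $d$ be the number of eigenvalues of $\tilde G$ above $e^{6h}$. Let $[E_1,E_2]$ be an orthogonal matrix of eigenvectors of $\tilde G$, where $E_1$ corresponds to these $d$ eigenvalues. Either block may be empty. Put
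$$X=I-\tilde A/\gamma=2D^{-1}\big(I-N/(2\gamma)\big)D,\qquad X_{ij}=E_i^\top XE_j .$$
By (8), $\|X\|_F^2\le4n+n/(2\eta^2)\le n/\eta^2$.

Compressing $\tilde A^\top\tilde G+\tilde G\tilde A=-I$ to the range of $E_1$ gives a Lyapunov equation for $E_1^\top\tilde AE_1$, with positive definite solution $E_1^\top\tilde GE_1$. So $E_1^\top\tilde AE_1$ is stable, and hence $|\det X_{11}|\ge1$. The singular values $s_i$ of $X_{11}$ therefore satisfy
$$\prod_i\max\{1,s_i^{-1}\}\le\prod_i\max\{1,s_i\}\le e^{\sum_is_i}\le e^{\sqrt{dn}/\eta}.\tag{10}$$

Since $X^{-1}=\gamma\int_0^\infty e^{-\gamma t}e^{\tilde At}dt$, the Cauchy–Schwarz inequality gives $\|X^{-1}y\|^2\le\frac\gamma2y^\top\tilde Gy$. Thus $\|X^{-1}E_2\|\le n^{1/4}e^{3h}$. From $XE_1=E_1X_{11}+E_2X_{21}$ we obtain
$$X^{-1}[E_1,E_2]=\big[E_1-X^{-1}E_2X_{21},\ X^{-1}E_2\big]\begin{bmatrix}X_{11}^{-1}&0\\0&I\end{bmatrix}.$$
For large $n$, the first factor on the right has norm at most
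$$1+n^{1/4}e^{3h}(1+\sqrt n/\eta)\le ne^{3h}\le e^{4h}.$$
Together with (10), this gives $\ln\pi_k(X^{-1})\le4n+\sqrt{dn}/\eta$.

On the other hand, $Y=I-N/(2\gamma)$ has determinant one, so $\pi_k(Y^{-1})=\pi_{n-k}(Y)$. By (9) and $\kappa(D)\le e^h$,
$$e^{8n}\le\pi_k(Y^{-1})\le(2\kappa(D))^k\,\pi_k(X^{-1})\le e^{2n}\pi_k(X^{-1}).$$
Comparing the two estimates gives $d\ge4\eta^2n$. On the range of $DE_1$, which has dimension $d$, we have
$$x^\top Gx\ge\kappa(D)^{-2}e^{6h}\|x\|^2\ge e^{4h}\|x\|^2 .$$

*Step 2: few directions are lost.* Take $T=16h/(\eta^4\gamma)$. The codimension in Lemma 7 is then at most $\eta^2n$, and $e^{-\gamma T/2}=e^{-8h/\eta^4}$.

On the subspace that Lemma 7 gives for $N$,
$$x^\top(G-\mathcal O)x\le\tfrac2\gamma e^{-\gamma T/2}\|x\|^2\le\|x\|^2.$$
By Step 1, $x^\top\mathcal Ox\ge e^{3h}\|x\|^2$ on a subspace of dimension at least $3\eta^2n$. On the subspace that Lemma 7 gives for $N^\top$,
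$$x^\top Zx\le\sum_{j\ge1}e^{-\gamma jT/2}\|x\|^2\le e^{-h}\|x\|^2.$$

Since $n\sigma^2\le e^{2h}$, Lemma 4 applies with $\epsilon=e^{-h}$ and yields
$$\mathcal I_T(I/n)\ge\eta^2n\ln(1+e^h/2)\ge\eta^2nh/2.$$
Divide by $T$. ∎

**Theorem 3 (Almost every acyclic graph has optimal order).** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1/n\le\sigma^2\le e^{cn}$. Then there are $\gamma,T>0$ such that all but a fraction $4^{-n}$ of the directed acyclic graphs on $n$ labelled nodes, with $A=N-\gamma I$, satisfy*
$$\mathcal R(A)\ge\mathcal I_T(I/n)/T\ge c\,n^{3/2}/\sqrt K .$$
*The same bound holds with probability at least $1-8^{-n}$ for a uniformly random strictly lower triangular $0/1$ matrix $N$.*

*Proof.* Let $k=\lfloor n/(2K)\rfloor$ and $\gamma=\eta\sqrt k$. Since $K\ge\frac12\ln n$, we have $k\le n/\ln n$. Also $\sigma^2\le e^K\le e^{n/k}$. For $c$ small and $n_0$ large, we further have $2^{20}\le k\le n/4$ and $k\ge n/(4K)$. Taking $c\le\eta^7/64$, it suffices by Lemma 8 to verify (9).

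Consider first the triangular model. We expose the rows one at a time, as is standard for random determinants [16]. The quantity in (9) is at least the volume spanned by rows $k+1,\dots,n$ of $I-N/(2\gamma)$. This volume is $\prod_{i>k}\rho_i$, where $\rho_i$ is the distance from row $i$ to the span of rows $k+1,\dots,i-1$.

Those earlier rows are linearly independent and are supported on the first $i-1$ coordinates. Let $P_i$ be the projection onto their orthogonal complement in $\mathbb R^{i-1}$, which has dimension $k$. Then
$$\rho_i^2=1+\frac{\|P_i\xi_i\|^2}{4\gamma^2},$$
where $\xi_i$ is uniform on $\{0,1\}^{i-1}$ and independent of the earlier rows.

Condition on the earlier rows, and write $\xi_i=(\mathbf 1+\zeta)/2$, where $\zeta$ has independent uniform signs. Let $P$ project onto $\operatorname{range}(P_i)\cap\mathbf 1^\perp$. Its rank is $k'\ge k-1\ge k/2$, and $\|P_i\xi_i\|^2\ge\zeta^\top P\zeta/4$. The variable $\zeta^\top P\zeta$ has mean $k'$ and variance $2\sum_{r\ne s}P_{rs}^2\le2k'$. Chebyshev's inequality gives
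$$\Pr\big(\|P_i\xi_i\|^2<k/16\ \big|\ \text{earlier rows}\big)\le8/k'\le2^{-16}.$$

Call row $i$ bad if this event occurs. By a union bound over sets of rows, the probability of at least $n/4$ bad rows is at most $2^n2^{-4n}=8^{-n}$. Outside this event, at least $n/2$ rows have $\rho_i\ge1/(8\eta)=e^{16}$. All other rows have $\rho_i\ge1$, so (9) holds.

Finally, every labelled acyclic graph is a relabelling of a triangular one, and relabelling preserves $\mathcal I_T(I/n)$. So at most $n!\,8^{-n}2^{\binom n2}$ labelled acyclic graphs violate the bound. Acyclic graphs that contain a directed Hamiltonian path have a unique topological order, and there are $n!\,2^{\binom n2-n+1}$ of them. The violating fraction is therefore at most $8^{-n}2^{n-1}\le4^{-n}$. ∎

The matching upper bound in (3) follows from Theorem 1, because $\sigma^{-2}\le n\le n^{3/2}/\sqrt K$ in this range.

### Note S6: Structural indicators

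**Proposition 4 (Cycles, departure from normality and degrees).**

*(a) Suppose an unweighted network has uniform decay and $m$ edges, and that at least $f\ge1$ edges must be deleted to make it acyclic. Then $\mathcal R\le1/(2\sigma^2)+nm/(4f)$.*

*(b) Among unweighted graphs on $n$ nodes, the complete acyclic graph maximizes Henrici's index $\big(\|N\|_F^2-\sum_i|\lambda_i(N)|^2\big)^{1/2}$. For all decay rates, it has $\mathcal R\le1/(2\sigma^2)+n/2$.*

*(c) The graph constructed in Theorem 1 can be rewired, preserving its layers and all in- and out-degrees, so that $\mathcal R\le1/(2\sigma^2)+O(n\ln n)$ for all decay rates.*

*Proof.* In each part we apply Lemma 2 with $D=I$.

(a) Take $Q=(N^{\rm s})^2/(4\gamma)$. It dominates $N^{\rm s}-\gamma I$ and has trace at most $m/(4\gamma)$. Order the nodes as in Lemma 3. By (7), each node $i$ receives at most $\gamma$ edges from nodes $j>i$. Deleting these edges leaves an acyclic graph, so $\gamma\ge f/n$.

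(b) The squared index is at most $\|N\|_F^2-\operatorname{tr}N^2$. This counts the unreciprocated edges, so it is at most $\binom n2$. The complete acyclic graph attains that value. For this graph $N^{\rm s}=\frac12(\mathbf 1\mathbf 1^\top-I)$, so we may take $Q=\frac12\mathbf 1\mathbf 1^\top$.

(c) Take $Q=N^{\rm s}_+$, whose trace is at most $\|N\|_*$. If $b=1$, then $\|N\|_*\le n$ and no rewiring is needed.

If $b\ge4$, the first row and column of $B$ consist of ones. The remaining block, of order $r=b-1$, has all row and column sums equal to $b/2-1$. Replace it by the circulant with $b/2-1$ cyclically consecutive ones in each row, and call the resulting matrix $B'$. All degrees are preserved.

The singular values of the circulant are the moduli of geometric sums. They are at most $b$ at frequency $0$, and at most $1/|\sin(\pi j/r)|$ at frequencies $1\le j<r$. Their sum is $O(b\ln b)$. The first row and column add $O(\sqrt b)$ to the nuclear norm. Hence
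$$\|S_L\otimes B'\|_*=(L-1)\|B'\|_*=O(n\ln n).\qquad∎$$
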